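# Memory-efficient non-convex online learning in a sliding window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a few parameters over a data stream is an online learning problem whose losses are often Lipschitz but not convex. The standard solution keeps a weight for every point of a fine grid, so its memory is polynomial in the length $T$ of the stream. The trade-off between memory and regret is known for unrelated experts, and Peng and Rubinstein asked how it changes when the experts have structure.

We answer this question for Lipschitz losses on every compact metric space, against an oblivious adversary. Up to factors $T^{o(1)}$ in memory and regret, the optimal regret with $S\le T^{O(1)}$ bits is $\max_{2\le n\le ST+1} r_n\sqrt{T(1+n/S)}$, where $r_n$ is the $n$th greedy packing radius. The result also holds in a sliding window. Our learner keeps a compressed list of trials in which (*i*) the cumulative number of successes grows geometrically, (*ii*) a dropped trial is paid for by the successes of younger ones, and (*iii*) no trial affects a younger one.

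On $[0,1]^d$ the optimal rate is $\sqrt T+T(ST)^{-1/d}$, whereas earlier results give $d+2$ in place of $d$. In particular, two parameters can be tuned with regret $T^{1/2+o(1)}$ in $T^{o(1)}$ bits.

## 1 Introduction

Consider a deployed model with a few parameters that are retuned as data arrive. In each round we commit to a setting, and then we see a loss function that tells us how every setting would have done. We want our total loss, over the whole stream or over its latest part, to be close to that of the best fixed setting. The difference is the regret.

The parameters could be the weights with which a detector blends several scores, or the reserve price of an auction. Such losses are not convex, so gradient descent gives no guarantee. However, nearby settings tend to have similar losses.

The usual remedy is to treat the $n$ points of a grid as experts. On $[0,1]^d$, regret near $\sqrt T$ then takes $T^{d/2}$ counters. If only $S$ bits are available, we can use the algorithm of Peng and Rubinstein [2], which has regret $\tilde O(\sqrt{nT/S})$ for $\operatorname{polylog}(nT)\le S\le n$. With the best grid and polylogarithmic memory, this gives $T^{2/3}$ even for a single parameter. Their bound is tight for unrelated experts, and they leave open what can be gained from structure in the experts or the losses [2, Section 1.2].

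We determine the trade-off when the structure is a metric. For each compact metric space we give a formula, a lower bound that matches it up to a constant, and a learner that matches it up to factors $T^{o(1)}$. If we insist on polylogarithmic memory, the regret is within $T^\theta$ of optimal, for any fixed $\theta>0$. Up to this factor, the rates for polylogarithmic memory are as follows.

| Losses | Grid and [2] | This paper |
|---|---|---|
| Lipschitz on $[0,1]$ | $T^{2/3}$ | $T^{1/2}$ |
| Lipschitz on $[0,1]^2$ | $T^{3/4}$ | $T^{1/2}$ |
| Lipschitz on $[0,1]^d$, $d\ge3$ | $T^{1-1/(d+2)}$ | $T^{1-1/d}$ |
| Reserve prices | $T^{2/3}$ | $T^{1/2}$ |

We cluster the actions into a tree and let each node choose among its children. Trying out a child means running a learner inside it, so a node can afford only a few trials at a time. The difficulty lies in deciding which trials to keep.

Here we use the idea with which Tatti [1] estimates AUC in a sliding window. He compares each group in a list with the number of positive labels in front of it. Groups are small relative to that number, which bounds the error, and the number grows geometrically, which bounds the length of the list.

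Our list holds trials, youngest first, and a positive label becomes a won bet against a base learner. We drop a trial unless its count exceeds the total count in front of it. Then (*i*) the list has logarithmic length, (*ii*) whatever a dropped trial won can be charged to younger trials, and (*iii*) these younger trials behave in the same way even if the dropped trial was never started. The list recovers only a fraction of the regret of the base learner, so we repeat the construction until the regret is small.

Section 2 defines the model. Section 3 describes the lists, and Section 4 builds and analyzes the learner. We review earlier work in Section 5. In Section 6 we prove the lower bound and work out the rates above, and we close with remarks in Section 7.

## 2 Preliminaries

We are given a set $A$ of actions and a horizon $T\ge2$. The losses $\ell_1,\dots,\ell_T\colon A\to[0,1]$ are fixed in advance. In round $t$ the learner chooses a distribution $\mu_t$ on $A$ and pays its mean loss $\ell_t(\mu_t)$. Drawing a single action from $\mu_t$ would give the same expected loss. The learner may then evaluate $\ell_t$ and update its state, after which $\ell_t$ is gone.

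The *memory* of a learner is the number of bits carried from one round to the next. We do not charge for the round number or for objects fixed before the first round, such as $A$ and a tree over it.

A *window* is a set $I$ of consecutive rounds, and the regret in $I$ is
$$
\sum_{t\in I}\ell_t(\mu_t)-\min_{x\in A}\sum_{t\in I}\ell_t(x).
$$
For a quantity $y_t$ defined in each round, we write $y_I=\sum_{t\in I}y_t$.

In our main setting, $A$ is a compact metric space of diameter 1 and the losses are 1-Lipschitz. Pick any $x_1\in A$. For $n\ge2$, let $x_n$ be a point farthest from $\{x_1,\dots,x_{n-1}\}$, and let $r_n$ be its distance from this set. The radii are non-increasing, and $r_2\ge1/2$. The points $x_1,\dots,x_n$ are at least $r_n$ apart, and every point of $A$ is within $r_{n+1}$ of one of them. Our target regret for windows of length $k$ is
$$
\Phi(k,S)=\max_{2\le n\le Sk+1} r_n\sqrt{k(1+n/S)}. \tag{1}
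$$

We will use two standard inequalities. The first is
$$
\ln(1+y)\ge y-y^2\qquad\text{for }|y|\le1/2. \tag{2}
$$
For the second, let $X$ be a sum of independent Bernoulli variables. Since $\mathbb E e^X\le e^{2\mathbb EX}$,
$$
\Pr(X\ge2\,\mathbb EX+\lambda)\le e^{-\lambda}. \tag{3}
$$

## 3 Supporting data structures for reducing regret

This section describes a *layer*, a structure that takes a learner and tries to improve it. We list what a layer stores, how it chooses a distribution, and how it is updated.

### 3.1 Data structures

Assume that the actions are the leaves of a rooted tree with at most $N$ nodes and depth at most $D$, where $1\le D\le N$. Each internal node $u$ has a known *spread* $s(u)$, a power of two in $[1/T,1]$. In round $t$, a value $s_t(u)\in\{0,s(u)\}$ is determined from $\ell_t$, and we require that
$$
|\ell_t(x)-\ell_t(y)|\le s_t(u)\quad\text{for all leaves $x,y$ below }u .
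$$
For Lipschitz losses we will always take $s_t(u)=s(u)$.

The *energy* of a leaf is 0. The energy of an internal node $u$ is
$$
e_t(u)=\sum_{c\text{ child of }u}w_t(c),\qquad\text{where}\quad w_t(c)=s_t(u)^2+e_t(c).
$$
Thus every edge below $u$ contributes the squared spread of its upper end. Throughout, we set
$$
\lambda=\lceil CD\ln(NT)\rceil\qquad\text{and}\qquad\delta=2^{-\lambda},
$$
where $C$ is a sufficiently large absolute constant.

For each node $u$ we will build a learner Learn($u$) that plays only leaves below $u$ and can be started in any round. If $u$ is a leaf, it plays $u$. A copy of Learn($u$) is *$a$-accurate* if, in every window $J$ from its start onwards, its regret against the leaves below $u$ is at most $a\sqrt{e_J(u)}$.

Fix an internal node $u$ and a number $a\ge2$, and assume that the learners of the children have been defined. When working at $u$, we measure losses in units of $s(u)$ and energies in units of $s(u)^2$. This does not affect accuracy. In these units $s_t=s_t(u)$ is 0 or 1, and the total energy of $u$ is at most $NT^3$.

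A layer has a *budget* $B$, a power of two between 1 and $2\sqrt{NT^3}$. In each round it receives a *base* distribution $\nu_t$ on the leaves below $u$. It stores a list $L_\sigma$, initially empty, for each *scale* $\sigma=1,2,4,\dots,B$. There are at most $\lambda$ scales. An entry $v$ of a list consists of

- a child $c$ of $u$ and a running copy of Learn($c$), whose distribution in round $t$ we denote by $\mu^v_t$;
- a *stake* $\beta(v)\in[\delta,1)$, which is a multiple of $\delta$;
- an integer *count* $p(v)\ge1$.

The entries are ordered by creation, with the youngest in front. Let $hp(v)$ be the total count of the entries in front of $v$. We call a list *compressed* if
$$
p(v)>hp(v)\quad\text{for every entry }v. \tag{4}
$$

A count will grow by at most one per round, so $p(v)\le T+1$. In a compressed list, the running total more than doubles at each entry after the first. Hence the list has at most $2+\log_2(T+1)\le\lambda$ entries, and a layer has at most $\lambda^2$.

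### 3.2 Query procedure

In round $t$ the layer outputs
$$
\mu_t=\nu_t+\frac1{\lambda^2}\sum_v\beta(v)(\mu_t^v-\nu_t), \tag{5}
$$
where $v$ ranges over the entries of all its lists. This is a distribution, since the stakes add up to at most $\lambda^2$. The *gain* of the layer is $G_t=\ell_t(\nu_t)-\ell_t(\mu_t)$.

### 3.3 Update procedures

Once $\ell_t$ is revealed, we apply Algorithm 1 to each list. It multiplies each stake according to how the entry did against the base. When a stake reaches 1, the entry has a *win*, and the stake is reset. The algorithm then starts new trials at random. All coins, and the random bits of all copies, are independent.

**Algorithm 1:** Update($L_\sigma$), processes round $t$.

```
for each entry v:
    g ← ℓ_t(ν_t) − ℓ_t(μ_t^v)
    β(v) ← β(v)·(1 + g/(aσ)), rounded up to a multiple of δ
    if β(v) ≥ 1:  p(v) ← p(v) + 1;  β(v) ← δ              {a win}
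    pass ℓ_t to the copy stored in v
for each child c of u, in a fixed order:
    with probability min(1, w_t(c)/(σB)):
        put in front an entry with a new copy of Learn(c), β = δ, p = 1
Compress(L_σ)
```

**Algorithm 2:** Compress($L$), restores Eq. 4.

```
h ← 0
for each entry v, from front to back:
    if p(v) ≤ h:  delete v
    else:         h ← h + p(v)
```

An entry created in round $t$ first plays in round $t+1$. Since $|g|\le s_t\le1$ and $a\sigma\ge2$, a stake never falls below $\delta$.

The next lemma shows that wins turn into gain, and that a layer can never do much harm.

**Lemma 1.** *Let $I$ be any window, and let $P_\sigma$ be the number of wins in $L_\sigma$ during $I$. Then*
$$
G_I\ge\frac a{2\lambda^2}\sum_\sigma\sigma P_\sigma-2aB .
$$

*Proof.* Suppose that an update takes a stake from $\beta$ to $\beta'$, before a possible reset. Then $\beta g\ge a\sigma(\beta'-\beta-\delta)$. A reset lowers the stake by at least $1/2$.

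Consider an entry that has $m\ge1$ updates and $P$ wins in $I$, and whose stake before the first of these updates is $\beta_0$. Telescoping gives
$$
\sum\beta g\ge a\sigma(P/2-\beta_0-\delta m).
$$
At most $\lambda^2$ entries exist when $I$ begins, and they have $\beta_0\le1$. The other entries have $\beta_0=\delta\le\delta m$. The numbers $m$ add up to at most $\lambda^2T$. Thus the subtracted terms total at most $aB(\lambda^2+2\delta\lambda^2T)\le2aB\lambda^2$. By Eq. 5, dividing by $\lambda^2$ proves the claim. ∎

## 4 Learning with little memory

We first show that a layer removes a fixed fraction of the regret of its base, apart from an additive term. We then stack layers to obtain Learn($u$), and finally choose the trees for a metric space.

### 4.1 Reducing regret with one layer

Draw in advance the random bits of every copy that the layer could create. In this subsection we fix these bits and the base sequence, and we assume that all the copies are $a$-accurate. Only the coins of Algorithm 1 remain random.

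Fix a window $I$ during which the layer runs and for which $e_I(u)\le B^2$. Let $x$ be a best leaf below $u$ in $I$, and let $c$ be the child of $u$ whose subtree contains $x$. Write
$$
z_t=\ell_t(\nu_t)-\ell_t(x),\qquad w_t=w_t(c),\qquad\Lambda=3a\lambda .
$$
Then $z_I$ is the regret of the base in $I$. We also have $|z_t|\le s_t\le w_t$ and $w_I\le B^2$.

A *$\sigma$-rise* is a window $J\subseteq I$ with $w_J\le\sigma^2$ and $z_J\ge\Lambda\sigma$. Given disjoint $\sigma$-rises $J_1,\dots,J_n$ in order of time, the $i$th *segment* runs from the start of $J_i$ up to, but not including, the start of $J_{i+1}$. The rises form a *$\sigma$-chain* if $w_t$ sums to at least $\sigma^2$ over every segment. Let $n_\sigma$ be the length of a longest $\sigma$-chain.

Our first step is to show that large regret forces a long chain.

**Lemma 2.** $z_I\le\Lambda B+4\Lambda\sum_\sigma\sigma n_\sigma$.

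*Proof.* Lay the rounds of $I$ along a line, starting at 0, with round $t$ taking up length $w_t$. Rounds of length zero have $z_t=0$ and can be ignored. Cut the line at the multiples of $\sigma^2$. The rounds that lie entirely within one piece form a *$\sigma$-block*. For $\sigma=\frac12,1,2,\dots,B$, define
$$
\Psi(\sigma)=\sum_{\sigma\text{-blocks }J}(z_J-\Lambda\sigma)_+ .
$$
The whole of $I$ is one $B$-block, so $\Psi(B)\ge z_I-\Lambda B$. A round in a $\frac12$-block has $w_t<1$, and hence $s_t=z_t=0$. Thus $\Psi(\frac12)=0$.

For $\sigma\ge1$, a $\sigma$-block $J$ consists of four possibly empty $(\sigma/2)$-blocks $J'$ and at most three other rounds. Consequently,
$$
z_J-\Lambda\sigma\le\sum_{J'}(z_{J'}-\Lambda\sigma/2)_++\Lambda\sigma+3 .
$$
Only blocks that are $\sigma$-rises contribute to $\Psi(\sigma)$. Taking every second one of them gives a $\sigma$-chain, because a full piece separates any two that we take. So there are at most $2n_\sigma$ such blocks. Since $\Lambda\sigma\ge3$, we get $\Psi(\sigma)\le\Psi(\sigma/2)+4\Lambda\sigma n_\sigma$. Summing over the scales proves the lemma. ∎

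Next, a trial of the right child cannot miss a rise.

**Lemma 3.** *If an entry of $L_\sigma$ for the child $c$ plays in every round of a $\sigma$-rise $J$, then it wins during $J$.*

*Proof.* Let $g_t$ be the value of $g$ for this entry in round $t$. Its copy is $a$-accurate and $e_J(c)\le w_J\le\sigma^2$, so $g_J\ge z_J-a\sigma\ge(3\lambda-1)a\sigma$. Also, $\sum_{t\in J}g_t^2\le w_J\le\sigma^2$. By Eq. 2,
$$
\sum_{t\in J}\ln\Bigl(1+\frac{g_t}{a\sigma}\Bigr)\ge3\lambda-1-\frac1{a^2}>\ln\frac1\delta .
$$
The stake starts at $\delta$ or more, and rounding only increases it. Hence it reaches 1 during $J$. ∎

The list may well contain no trial of $c$. The main step is to show that it collects many wins all the same.

**Lemma 4.** *For each scale $\sigma$, with probability at least $1-2e^{-\lambda}$,*
$$
\sigma n_\sigma\le4\sigma P_\sigma+15\lambda B .
$$

*Proof.* Fix a $\sigma$-chain of length $n=n_\sigma$, and consider only its first $\lfloor n/2\rfloor$ segments. For a round $t$ in these segments, let $v_t$ be the entry for $c$ that may be created in $L_\sigma$ in round $t$, and let $q_t=\min(1,w_t/(\sigma B))$ be the probability of this. Let $X$ be the total number of entries created in $L_\sigma$ during $I$.

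Call $v_t$ *lost* if it is deleted during $I$ in the run where we force its creation and leave the other coins unchanged. The stake and the count of an entry do not involve other entries, and Compress decides on an entry using only younger ones. This has two consequences. First, the entries younger than $v_t$ behave identically in the forced run and in the actual run. Second, whether $v_t$ is lost is determined by the coins tossed after its own.

*Segments with a lost entry.* Let $t_1$ be the first round whose entry is lost. Let $f_1$ be the round in which this entry is deleted in its forced run, and let $p_1$ be its count at that moment. Let $t_2$ be the first round after $f_1$ whose entry is lost, and continue in the same way. The windows $[t_j,f_j]$ are disjoint, and they cover all rounds with a lost entry.

Among the segments that meet $[t_j,f_j]$, all but the first and the last lie within $[t_j+1,f_j]$. By Lemma 3, each of these gives $v_{t_j}$ a win in its forced run. So at most $(p_j-1)+2\le2p_j$ segments meet $[t_j,f_j]$.

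Since $v_{t_j}$ is deleted, $p_j$ is at most the total count in front of it. The entries in front were created during $[t_j,f_j]$, and they have the same counts in the actual run. Each count is one plus a number of wins in $I$, and no entry is used for two values of $j$. Hence $\sum_jp_j\le X+P_\sigma$. It follows that at most $2(X+P_\sigma)$ segments contain a round with a lost entry.

*The other segments.* Let $Y$ be the sum of $q_t$ over the entries $v_t$ that are not lost, and let $\mathcal E$ be the event that none of them is created. Reveal the coins in reverse order. Before we see the coin of $v_t$, we know whether $v_t$ is lost. Since $(1-q)e^q\le1$, taking conditional expectations one coin at a time gives $\mathbb E[\mathbf 1_{\mathcal E}\,e^Y]\le1$. Thus, with probability at least $1-e^{-\lambda}$, either $\mathcal E$ fails or $Y\le\lambda$.

If $\mathcal E$ fails, an entry for $c$ plays throughout the last $\lceil n/2\rceil$ rises, and Lemma 3 gives $n\le2P_\sigma$. If $Y\le\lambda$, there are at most $\lambda B/\sigma$ segments without a lost entry, since each contributes at least $\sigma/B$ to $Y$. In both cases,
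$$
n\le4(X+P_\sigma)+2\lambda B/\sigma+1 .
$$

Finally, $\mathbb EX\le e_I(u)/(\sigma B)\le B/\sigma$. By Eq. 3, we have $X\le2B/\sigma+\lambda$ with probability at least $1-e^{-\lambda}$. Substituting this and using $B/\sigma\ge1$ gives $n\le4P_\sigma+15\lambda B/\sigma$. ∎

We can now combine the lemmas.

**Proposition 1.** *Let $R$ and $R'$ be the regrets of the base and of the layer in $I$, and let $F=375\lambda^3aB$. With probability at least $1-2\lambda e^{-\lambda}$,*
$$
R'-F\le\Bigl(1-\frac1{96\lambda^3}\Bigr)(R-F).
$$

*Proof.* Assume that the bound of Lemma 4 holds at every scale. Then Lemma 2 gives
$$
R\le3a\lambda B+48a\lambda\sum_\sigma\sigma P_\sigma+180a\lambda^3B .
$$
By Lemma 1, $a\sum_\sigma\sigma P_\sigma\le2\lambda^2(G_I+2aB)$. Hence $R\le96\lambda^3G_I+F$. The claim follows from $R'=R-G_I$. ∎

### 4.2 Learning on a tree

We define Learn($u$) for a node of height $h\ge1$ as a sequence of layers, each using the output of the previous one as its base. The first base is a fixed leaf, and the output of the last layer is played. For each budget, *from the largest to the smallest*, we use $96\lambda^4$ consecutive layers. All layers use $a=a_{h-1}$, where
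$$
a_h=2(1200\lambda^4)^h .
$$

**Proposition 2.** *The learner of the root uses $\lambda^{O(D)}$ bits. With probability at least $1-(NT)^{-2}$, its regret in every window $I$ is at most $\lambda^{O(D)}\sqrt{e_I(\mathrm{root})}$.*

*Proof.* We show by induction that a copy of Learn($u$), where $u$ has height at most $h$, is $a_h$-accurate except with a probability $f_h$ that we bound below. For a leaf this holds with $f_0=0$.

Let $u$ have height $h$. Its learner has at most $96\lambda^5$ layers, so there are at most $96\lambda^6NT$ copies that it could create. These copies and the base of a layer are independent of the coins of that layer, so Section 4.1 applies. Assume that all the copies are $a$-accurate. Assume also that the bound of Proposition 1 holds for every layer and every window with $e_I(u)\le B^2$. By the union bound, we may take
$$
f_h=200\lambda^6NT^2(f_{h-1}+e^{-\lambda}).
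$$

Consider a window $I$. If $s_t=0$ throughout $I$, the regret is zero. Otherwise $e_I(u)\ge1$, and there is a budget $B$ with $\sqrt{e_I(u)}\le B<2\sqrt{e_I(u)}$.

Before the layers with budget $B$, the regret in $I$ is at most $T$. After them, it is at most $F+Te^{-\lambda}\le F+1$. By Lemma 1, a later layer with budget $B'$ adds at most $2aB'$, and the budgets smaller than $B$ sum to less than $B$. The final regret is therefore at most
$$
375\lambda^3aB+1+192\lambda^4aB\le1200\lambda^4a\sqrt{e_I(u)} .
$$
This completes the induction. The recursion gives $f_D\le(400\lambda^6NT^2)^De^{-\lambda}$, which is at most $(NT)^{-2}$ when $C$ is large enough.

A learner stores at most $96\lambda^7$ entries. Each takes $O(\lambda)$ bits, in addition to a learner of smaller height. The total is $\lambda^{O(D)}$ bits. ∎

### 4.3 Learning in a metric space

To use more memory, we split the actions into about $S$ trees of low energy and run their learners side by side.

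**Proposition 3.** *Let $k,D\le T$ and $S$ be positive integers, and choose integers $1=m_0\le m_1\le\dots\le m_D=m_{D+1}=k$. For 1-Lipschitz losses there is a learner with $S\lambda^{O(D)}$ bits, where $\lambda=O(D\log(ST))$, such that with probability at least $1-T^{-2}$ its regret in every window of length at most $k$ is at most*
$$
\lambda^{O(D)}\Bigl(\sqrt k+\max_{0\le j\le D}r_{Sm_j+1}\sqrt{m_{j+1}k}\Bigr). \tag{6}
$$

*Proof.* Write $\rho_j=r_{Sm_j+1}$. We build a forest whose level $j$, for $0\le j\le D$, has a node for each of $x_1,\dots,x_{Sm_j}$. A node on level $j+1$ is attached to its own copy on level $j$ if there is one, and otherwise to a nearest point on level $j$. The leaves below a node on level $j$ are within distance $D\rho_j$ of it. Restricting the actions to the leaves costs at most $k\rho_D$ in a window, which is the term $j=D$ of Eq. 6.

List the leaves in depth-first order. For each $j$, cut the list after the leaves of every $m_j$th node on level $j$. This produces $K\le(D+1)S$ groups. A group has at most $m_j$ ancestors on level $j$, and together with them it forms a tree.

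As the spread of a node on level $j$ we take the smallest power of two that is at least $\max(1/T,\min(1,2D\rho_j))$. In each round, the root of a group then has energy at most
$$
\sum_{j<D}m_{j+1}(4D\rho_j+2/T)^2 .
$$
Apply Proposition 2 to every group, with $N=(D+1)Sk$. With probability at least $1-T^{-2}$, each of the $K$ learners satisfies Eq. 6 against its own leaves.

It remains to combine the learners. We keep weights $\pi_i$, initially $1/K$, and play the mixture proportional to them. Let $y_t(i)$ be the loss of the mixture minus the loss of learner $i$, and let $\eta=1/(2\sqrt k)$. After round $t$ we replace $\pi_i$ by $\pi_i(1+\eta y_t(i))/\sum_j\pi_j$, rounded up to a multiple of $1/(Kk)$.

Before rounding, the new weights sum to 1. Hence each weight stays in $[1/(Kk),1]$, and their sum is at most $1+1/k$. For a window $I$ of length at most $k$, Eq. 2 now gives
$$
\ln(Kk)\ge\eta\,y_I(i)-\eta^2k-1 .
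$$
So $y_I(i)=O(\lambda\sqrt k)$ for every $i$. The weights take $O(K\lambda)$ bits. ∎

Equally spaced levels give our main upper bound.

**Corollary 1.** *For every $1\le D\le T$, there is a learner with $S\lambda^{O(D)}$ bits such that, with probability at least $1-T^{-2}$, its regret in every window of length $k$ is at most $\lambda^{O(D)}k^{1/(2D)}\,\Phi(k,S)$.*

*Proof.* Take $m_j=\lceil k^{j/D}\rceil$ for $j\le D$, so that $m_{j+1}\le2k^{1/D}m_j$. By Eq. 1, we have $r_{Sm_j+1}\sqrt{m_jk}\le\Phi(k,S)$ and $\sqrt k\le2\Phi(k,S)$. ∎

A constant $D$ gives memory $S\operatorname{polylog}(ST)$. For $S\le T^{O(1)}$, taking $D$ of order $\sqrt{\log T/\log\log T}$ makes the overhead in both memory and regret $\exp(O(\sqrt{\log T\log\log T}))=T^{o(1)}$.

## 5 Related work

Our result is closest to that of Peng and Rubinstein [2]. Their upper bound for unrelated experts followed the first sublinear-space algorithm for oblivious streams, by Peng and Zhang [3], and it matches the lower bound of Srinivas et al. [4]. Unrelated experts correspond to the uniform metric, and a tree of depth one in Proposition 2 recovers regret $\tilde O(\sqrt{nT})$ in polylogarithmic memory.

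Several ingredients come from these papers: sampling experts into a small pool, bounding the pool by geometric growth, asking what would have happened had the best expert been sampled, and splitting the experts into groups to use more memory. Eviction according to age appears in [3]. In our setting the pool consists of learners that start from scratch, and the cost of the search must be the square root of their *total* energy. This is what allows the construction to be nested.

Braverman et al. [5] obtain regret $\tilde O(\sqrt{n|I|})$ in every window $I$ with polylogarithmic memory. They need only two queries per round, far fewer than we use, but they do not exploit similarity between experts. They also point out why histogram methods fail here, namely that a constant-factor error in the loss is linear regret. We avoid this by approximating only the gain over a base learner and then iterating.

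The compressed list is adapted from Tatti [1], whose list is sorted by score, counts positive labels, and has growth factor $1+\epsilon$. Ours is sorted by age, counts wins, and has growth factor 2. Geometric grouping in sliding windows goes back to Datar et al. [6].

Without a memory limit, experts in metric spaces were studied by Kleinberg et al. [7] and Krichene et al. [8], and piecewise constant losses by Cohen-Addad and Kanade [9]. Running learners along a hierarchy of nets is algorithmic chaining [10]. Zhu and Huang [11] solve Lipschitz bandits in logarithmic space, but for stochastic losses.

Our stakes follow the Prod update [12], played against a baseline as in [13]. Rounding up serves the same purpose as fixed share [14], and stacking layers is a form of online boosting [15]. The lower bound below is that of [4] placed on a packing. We include a short proof in the style of Shamir [16], since we need it for expected regret.

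## 6 Theoretical evaluation

We now compare the guarantee with what any learner can achieve, and compute it for cubes and for discontinuous losses. The comparison is analytical, and we report no experiments.

**Guarantee vs. lower bound:** The quantity in Eq. 1 is a lower bound in every metric space.

**Proposition 4.** *For every randomized learner with $S\ge1$ bits and every window of length $k$, there is a sequence of 1-Lipschitz losses on which the expected regret in that window is at least $\Phi(k,S)/60$.*

*Proof.* Let $n$ attain the maximum in Eq. 1. Write $r=r_n$, $S'=\min(S,n)$, and $\gamma=\frac14\min(1,\sqrt{n/(kS')})$. Outside the window the losses are constant. Inside it, we draw signs $\xi_t\in\{\pm1\}^n$ and set
$$
\ell_t(x)=\frac12-\sum_{i=1}^n\xi_{t,i}\Bigl(\frac r2-\operatorname{dist}(x,x_i)\Bigr)_+ .
$$
The open balls of radius $r/2$ around the points $x_i$ are disjoint, so $\ell_t$ takes values in $[0,1]$. If $x$ and $y$ lie in different balls $i$ and $j$, their losses differ by at most $r-\operatorname{dist}(x,x_i)-\operatorname{dist}(y,x_j)\le\operatorname{dist}(x,y)$. Otherwise at most one term of the sum is involved. Thus $\ell_t$ is 1-Lipschitz.

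Under the distribution $\mathcal D_0$, all signs are independent and uniform. The distribution $\mathcal D_i$ differs only in that $\mathbb E\xi_{t,i}=\gamma$. We will bound the regret averaged over $i=1,\dots,n$, so we may fix the random bits of the learner. Let $M_t$ be its state after round $t$, and let $\zeta_{t,i}=\mathbb E_0[\xi_{t,i}\mid M_{\le t}]$.

Given the earlier states, the likelihood ratio of $M_t$ between $\mathcal D_i$ and $\mathcal D_0$ is $1+\gamma\zeta_{t,i}$. Let $\mathrm{KL}_i$ be the divergence of the law of the state sequence under $\mathcal D_0$ from its law under $\mathcal D_i$. Using $\mathbb E_0\zeta_{t,i}=0$, Eq. 2, and Pinsker's inequality,
$$
\mathrm{KL}_i=-\sum_t\mathbb E_0\ln(1+\gamma\zeta_{t,i})\le\gamma^2\sum_t\mathbb E_0\zeta_{t,i}^2\le2\gamma^2\sum_t\mathrm I(\xi_{t,i};M_t\mid M_{<t}),
$$
where the mutual information is under $\mathcal D_0$. The signs are independent, so
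$$
\sum_i\mathrm I(\xi_{t,i};M_t\mid M_{<t})\le\mathrm I(\xi_t;M_t\mid M_{<t})\le S'.
$$
Hence the average of $\mathrm{KL}_i$ is at most $2\gamma^2kS'/n\le1/8$, and the average total variation distance is at most $1/4$.

In any round, the expected mass that the learner puts on ball $i$ averages at most $1/n\le1/2$ under $\mathcal D_0$. It therefore averages at most $3/4$ under $\mathcal D_i$. Under $\mathcal D_i$, an action outside ball $i$ has expected excess loss $\gamma r/2$ over $x_i$. The average regret is thus at least
$$
\frac{k\gamma r}8=\frac r{32}\min\Bigl(k,\sqrt{k\max(1,n/S)}\Bigr)\ge\frac r{32\sqrt3}\sqrt{k(1+n/S)},
$$
where the last step uses $n\le Sk+1$. ∎

Dividing $S$ by a factor $Q$ increases $\Phi$ by a factor of at most $\sqrt Q$, so the memory overhead in Corollary 1 can be moved into the regret. Together with Proposition 4, this determines the trade-off.

**Corollary 2.** *There is a function $Q(T)=T^{o(1)}$ such that, for every compact metric space of diameter 1 and all $Q(T)\le S\le T^{O(1)}$, the minimax expected regret over $T$ rounds with $S$ bits lies between $\Phi(T,S)/60$ and $T^{o(1)}\Phi(T,S)$.*

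**Regret vs. dimension:** Let $A=[0,1]^d$ with the maximum norm, for a fixed $d$. Comparing volumes gives $r_n=\Theta(n^{-1/d})$, and so
$$
\Phi(T,S)=\Theta\bigl(\sqrt T+T(ST)^{-1/d}\bigr).
$$
Regret $T^{1/2+o(1)}$ thus takes $T^{o(1)}$ bits for $d\le2$. For $d\ge3$, it takes $T^{d/2-1\pm o(1)}$ bits, a factor of $T$ less than the grid.

For $d\ne2$ we can do with fewer levels. Set $k=T$ in Proposition 3. If $d=1$, take $m_1=2$ and $m_{j+1}=\min(m_j^2,T)$. If $d\ge3$, take $m_j=\lceil T^{1-(2/d)^j}\rceil$ for $j<D$, where $D$ is the first positive index with $T^{(2/d)^D}\le2$. In both cases $D=O(\log\log T)$, and every term inside the parentheses of Eq. 6 is $O(\Phi(T,S))$. The overhead in memory and regret then drops to $(\log ST)^{O(\log\log T)}$.

**Regret vs. variation:** Proposition 2 does not need continuity. It also applies when the losses jump, provided that their total variation is small.

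**Proposition 5.** *Let $A=\{1,\dots,n\}$, and assume that $\sum_i|\ell_t(i+1)-\ell_t(i)|\le V$ for every $t$. For each $1\le D\le n$ there is a learner with $\lambda^{O(D)}$ bits, where $\lambda=O(D\log(nT))$, whose expected regret in any window $I$ is at most $\lambda^{O(D)}n^{1/(2D)}\sqrt{V|I|}+1$.*

*Proof.* After playing in round $t$, draw $U_t$ uniformly from $[0,1]$, and give the learner the loss $\ell_t'(i)=\mathbf 1[\ell_t(i)>U_t]$. This preserves the expected loss of the learner and of every fixed action. The expected number of jumps of $\ell'_t$ is at most $V$.

Place the actions, in order, at the leaves of a tree of depth $D$ in which each node has at most $\lceil n^{1/D}\rceil$ children. Set $s(u)=1$, and let $s_t(u)=1$ exactly when $\ell_t'$ is not constant below $u$. Each jump lies below at most $D$ internal nodes, so $\mathbb E\,e_I(\mathrm{root})\le D\lceil n^{1/D}\rceil V|I|$. Now condition on all $U_t$, apply Proposition 2, and use Jensen's inequality. ∎

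The revenue of a second-price auction with bids in $[0,1]$ has variation at most 2 as a function of the reserve price. Rounding the price down to a multiple of $1/T$ loses at most 1 in total. So, when the bids are observed, a reserve price can be learned with regret $T^{1/2+o(1)}$ in $T^{o(1)}$ bits.

Proposition 5 also covers loss vectors with at most $V/2$ nonzero entries. The dependence on $V$ is necessary: for an integer $2\le V\le n$, Proposition 4 applied to $V$ points with the uniform metric gives regret $\Omega(\min(T,\sqrt{VT/S}))$.

## 7 Concluding remarks

We determined the trade-off between memory and regret for Lipschitz losses on every compact metric space, up to factors $T^{o(1)}$, with a learner that also works in a sliding window. The learner keeps a trial only while its count exceeds the total count of the younger trials. The same rule keeps the list short and pays for the trials that are dropped.

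Two limitations remain. First, the overhead is not polylogarithmic in memory and regret at the same time, because each level of the tree multiplies both by a power of $\lambda$. This also makes the constants too large for practical use, and we do not know whether the levels can share their lists. Second, Lemma 4 needs the losses to be fixed in advance. Some such assumption is necessary, since an adaptive adversary changes the trade-off already for unrelated experts [2]. Finding the counterpart of Eq. 1 for that adversary is a natural next problem.
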